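\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Jet}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}

\title{On the Number of Algebraic Variables in\\ Stochastic Differential-Algebraic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic differential-algebraic equation normally has as many algebraic variables as constraints, whatever its index. We ask what replaces this rule for an explicit Stochastic Differential-Algebraic Equation (SDAE) with $n$ state variables, $m$ algebraic variables, $p$ constraints and $d\geq1$ Wiener processes. The coefficients are $\mathcal C^\infty$, and solutions are continuous and local in time. An SDAE is called well-posed if existence and uniqueness persist when the constraint is perturbed by linear combinations of iterated It\^o integrals, up to a fixed order larger than $n$. We prove, with no rank assumption, that well-posedness forces
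\[m=p+dc\qquad\text{for an integer }0\le c\le n.\]
At certain nondegenerate points, whose existence is part of the result, $c$ is the number of conditions on the initial state and the index $J$ satisfies $\log_{1+d}(m/p)\le J-1\le (m-p)/d$. All these values of $m$ and $J$ occur. The proof combines a local reduction of constant rank SDAEs of arbitrary index with a necessary condition that holds for every continuous solution.\\
\textbf{Keywords:} Stochastic Differential-Algebraic Equations, index, well-posedness, derivative array, Kraft equality, constrained dynamics.
\end{abstract}

\section{Introduction}
A dynamical system that has to respect $p$ constraints is usually given $p$ additional unknowns with which to do so. These algebraic variables are the reaction forces of a mechanism, or the inputs of a tracking problem. For a Differential-Algebraic Equation (DAE) this count does not depend on the index. A constraint may have to be differentiated many times before an algebraic variable appears in it, but it remains one equation \cite{BCP}.

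Noise changes this. In the presence of $d$ Wiener processes, It\^o differentiation turns one equation into $1+d$ equations. Suthar and Raha \cite{SR} based their index for Stochastic Differential-Algebraic Equations (SDAEs) on this observation. If every constraint has to be differentiated exactly $J-1$ times, then the number of algebraic variables should be
\begin{equation}\label{eq:SR}
m=p(1+d)^{J-1}.
\end{equation}
Equations whose dimensions are not of this form receive no index in \cite{SR}. This suggests a question. \emph{For which $m$ can an SDAE be well-posed at all, and what does $m$ tell us about the equation?}

Most of the nonlinear theory of SDAEs concerns index 1, see \cite{Winkler,CongThe,STT}. Beyond index 1, \cite{SR,SR2} give a tangency condition on the noise and methods of approximate solution, and \cite{MS} gives a stochastic relative degree and a normal form. Linear equations with additive noise are solved in generalized processes in \cite{AF}. For linear equations with constant coefficients and multiplicative noise, \cite{LNW} and, more generally, \cite{LWW} characterize unique solvability for all square integrable inputs. Apart from \eqref{eq:SR}, the closest count that we know of concerns a terminal constraint: exact controllability of a linear system with $n$ states requires at least $dn+1$ controls \cite{LuWang}. We know of no earlier answer to the question above.

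No count can hold for one isolated equation, since a constraint can be written twice or be satisfied by coincidence. As is customary for DAEs \cite{HLR,ELM}, we therefore add a residual to the constraint. Our residuals are linear combinations of iterated It\^o integrals, and \emph{well-posed} will mean that existence and uniqueness are robust with respect to them (definition \ref{def:wp}). For $\mathcal C^\infty$ coefficients and continuous local solutions, we obtain the following results.
\begin{itemize}
\item \textbf{A counting law.} A well-posed SDAE with $n$ states has $m=p+dc$ for an integer $0\le c\le n$, and every such $m$ occurs. No rank assumption is made, and the algebraic variable need not be a semimartingale. For instance, with one constraint and two Wiener processes, no SDAE with an even number of algebraic variables is well-posed.
\item \textbf{Degrees of freedom and index.} A well-posed SDAE has nondegenerate points, which we call proper. Near them the consistent initial values form a manifold of dimension $n-(m-p)/d$, and the index satisfies
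\begin{equation}\label{eq:bounds}
1+\frac{\log m-\log p}{\log(1+d)}\ \le\ J\ \le\ 1+\frac{m-p}{d}.
\end{equation}
Every integer in this range occurs. Relation \eqref{eq:SR} is the case of equality on the left.
\item \textbf{A local solution theory for every index.} Near a point of constant rank, any SDAE reduces to a Stochastic Differential Equation (SDE) with $c$ conditions on the initial state, $\ell$ free processes and $r$ compatibility conditions on the residual. These numbers satisfy $m-p=dc+\ell-r$.
\item \textbf{Square equations.} If $m=p$, then for almost every residual, every solution has index 1 on an open dense set of times.
\end{itemize}

Several tools are borrowed. The derivative array is due to Campbell, see \cite{BCP,ELM}. Our reduction is a branching version of the structure algorithm of Silverman and Singh \cite{Silverman,Singh}, described by ranks as in \cite{DGM}. The two identities for trees that it leads to are those behind Kraft's equality \cite{Kraft} and the Schreier--Lewin formula \cite{Lewin}. The removal of the rank assumption uses Sard's theorem and the covering argument from its proof \cite{Sard}.

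Section \ref{sec:prelim} fixes the notation, and section \ref{sec:index} defines the index. A sufficient and a necessary condition for solvability are proved in section \ref{sec:exist}. Section \ref{sec:law} combines them into the counting law and gives examples. Section \ref{sec:concl} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}
Let $W=(W^1,\dots,W^d)$, $d\ge1$, be a Wiener process with its augmented filtration. Put $W^0_t=t$ and $q=1+d$. We consider the explicit SDAE
\begin{subequations}\label{eq:SDAE}
\begin{align}
dx&=\sum_{j=0}^d f_j(x,u)\,dW^j_t,\label{eq:SDE}\\
g(x,u)&=\eta.\label{eq:AE}
\end{align}
\end{subequations}
Here $U\subset\R^n$ and $V\subset\R^m$ are open, $p\geq1$, and $f_j:U\times V\to\R^n$ and $g:U\times V\to\R^p$ are smooth. Smooth always means $\mathcal C^\infty$. The given continuous adapted process $\eta$ is the \textbf{\textit{residual}}. A \textbf{\textit{solution}} is a continuous adapted process $(x,u)$ in $U\times V$ that satisfies \eqref{eq:SDAE} on $[0,\tau]$, for a bounded stopping time $\tau>0$. The constraint in \cite{SR} may also contain a term $\int\Gamma(x,u)dW$. As explained there, this term can be treated as $p$ further states.

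\paragraph{Words and nodes.}
For a word $w$ in the letters $0,\dots,d$, let $|w|$ be its length. Its \textbf{\textit{weight}} $\|w\|$ is its length plus its number of zeros. A \textbf{\textit{node}} is a pair $\nu=(i,w)$ with $1\le i\le p$, and its depth is $|\nu|=|w|$. We write $w'\nu=(i,w'w)$. The nodes form a forest with $p$ roots $(i,\emptyset)$, denoted simply by $i$, in which $\nu$ has the $q$ children $0\nu,\dots,d\nu$. Let $\T_k$ be the set of nodes of depth at most $k$. For a set $S$ of nodes, $S^+$ is the set of their children, and $a_S=(a_\nu)_{\nu\in S}$.

A residual is of \textbf{\textit{class $k$}} if its components $\eta_i$ extend to continuous adapted processes $\eta_\nu$, $\nu\in\T_k$, with
\[d\eta_\nu=\sum_{j=0}^d\eta_{j\nu}\,dW^j_t\qquad(|\nu|<k).\]
The extension is unique, because an It\^o process determines its continuous coefficients.

Fix an integer $N>n$. For $a\in\R^{\T_N}$, let $\eta^a$ be the residual of class $N$ for which $\eta_{\T_N}(0)=a$ and the $\eta_\nu$ of depth $N$ are constant. Its components are linear combinations, with coefficients $a_\nu$, of iterated It\^o integrals of order at most $N$. Integrating from depth $N$ towards the roots gives
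\begin{equation}\label{eq:unipotent}
\eta^a_{\T_N}(t)=A_t\,a,
\end{equation}
where $A_t$ is a random triangular matrix with unit diagonal.

\begin{definition}\label{def:wp}
The SDAE is \textbf{well-posed} on an open set $O\subset\R^{\T_N}$ if the following hold.
\begin{itemize}
\item[(E)] The set of $a\in O$ for which \eqref{eq:SDAE} with $\eta=\eta^a$ has a solution, from some initial value, is not a Lebesgue null set.
\item[(U)] For $a$ in a dense subset of $O$, any two solutions with $\eta=\eta^a$ and the same $(x(0),u(0))$ agree up to some positive stopping time.
\end{itemize}
\end{definition}
In particular, an SDAE is well-posed if for all small $a$ it has a solution and its solutions are determined by their initial values.

\paragraph{It\^o differentiation.}
Suppose that the coordinates $\zeta$ of some space are assigned formal differentials $d\zeta=\sum_j b_j\,dW^j$, with smooth coefficients $b_j$. The associated \textbf{\textit{It\^o operators}} are
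\[L_jH=DH\,b_j\quad(j\ge1),\qquad L_0H=DH\,b_0+\frac12\sum_{j\ge1}D^2H(b_j,b_j).\]
We set $L_{jw}=L_jL_w$, as in It\^o--Taylor expansions \cite{KP}. For a vector $Y$ of smooth functions we have the chain rule
\begin{equation}\label{eq:chain}
L_j[H(Y)]=DH\,L_jY\quad(j\geq1),\qquad L_0[H(Y)]=DH\,L_0Y+\frac12\sum_{j\ge1}D^2H(L_jY,L_jY).
\end{equation}

From now on, $L_j$ refers to the coordinates $x$ and $u_w\in\R^m$, where $u_\emptyset=u$, with the differentials \eqref{eq:SDE} and $du_w=\sum_ju_{jw}dW^j$. Let $\Jet$ be the space of \textbf{\textit{jets}} $z=(x,\mathbf u)$, where $\mathbf u=(u_w)_{|w|\le N}$ and $(x,u)\in U\times V$. The \textbf{\textit{derivative array}} of order $k\le N$ is the map
\[G_k=y_{\T_k}:\Jet\to\R^{\T_k},\qquad y_{(i,w)}=L_wg_i .\]
We write $\mathcal L_j$ for the It\^o operators that act on functions of $(x,a)$, with the differentials \eqref{eq:SDE} and $da_\nu=\sum_ja_{j\nu}dW^j$. They produce functions of $(x,u,a)$.

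Because of the second order term in $L_0$, leading terms have to be ordered by weight.

\begin{lemma}\label{lem:leading}
Let $H$ be smooth and let $Y$ be a vector of smooth functions of the jet variables. Then
\[L_w[H(x,u,Y)]=H_w\big(x,\ (u_{w'})_{\|w'\|\le\|w\|},\ (L_{w'}Y)_{|w'|\le|w|}\big)\]
for a smooth function $H_w$. Among the arguments $u_{w'}$ of weight $\|w\|$, it depends only on $u_w$, and $D_{u_w}H_w=D_uH$.
\end{lemma}
\begin{proof}
The empty word is trivial. Apply \eqref{eq:chain} to $H_w$. Among the first order terms, the only one containing an argument $u_{w'}$ of weight $\|jw\|$ is $D_uH\,u_{jw}$, and no larger weight occurs. Second order terms arise only for $j=0$. They involve weights at most $\|w\|+1<\|0w\|$.
\end{proof}

\section{Index of an SDAE}\label{sec:index}
In \cite{SR} all constraints are differentiated the same number of times. We shall instead sort the equations at each step into three classes. Those in $B$ determine an algebraic variable. Those in $C$ are new conditions on the state. Those in $R$ restrict only the residual. Only the equations in $C$ are differentiated again.

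\begin{definition}
A jet $z\in\Jet$ is a \textbf{regular point} if the ranks of $DG_k$ and $D_{\mathbf u}G_k$ are constant near $z$ for all $k\le N$.
\end{definition}
Rank is bounded, integer valued and lower semicontinuous, so the regular points form an open dense set. Fix a regular point $z^*$, lying over $(x^*,u^*)$, and put $a^*=G_N(z^*)$. We call $(x^*,u^*,a^*)$ the base point. In the next lemma, identities hold near $z^*$, and linear independence is meant at $z^*$ or at the base point. We abbreviate $B_0\cup\dots\cup B_k$ by $B_{\le k}$, and similarly for other sets.

\begin{lemma}\label{lem:structure}
There are sets of nodes $S_k=B_k\sqcup C_k\sqcup R_k$, $0\le k\le N$, where $S_0$ is the set of roots and $S_k=C_{k-1}^+$ for $k\geq 1$, and smooth functions $h_\nu,\psi_\nu,\theta_\nu$ with the following properties. Put $F_k=\{w\beta\in\T_k:\beta\in B_{\le k}\}$.
\begin{itemize}
\item[(i)] For $\nu\in S_k$ we have $y_\nu=h_\nu(x,u,y_{F_k\setminus B_k})$. Here $h_i=g_i$ at the roots, and $h_{j\mu}=\mathcal L_j\psi_\mu$ for $\mu\in C_{k-1}$.
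\item[(ii)] The rows $D_uh_\beta$, $\beta\in B_{\le k}$, are independent. If the coordinates are split as $u=(u',u'')$ with $D_{u'}h_{B_{\le k}}$ invertible, then $(x,u'',y_{F_k})$ is a submersion.
\item[(iii)] For every node of depth $k$ we have $y_\nu=\psi_\nu(x,y_{F_k})$.
\item[(iv)] The rows $D_x\psi_\nu$, $\nu\in C_{\le k}$, are independent. For every node of depth $k$ we have $y_\nu=\theta_\nu(y_{F_k},y_{C_{\le k}})$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that the stages before $k$ have been constructed. Let $E=F_{k-1}\cup F_{k-1}^+$, with $E=\emptyset$ if $k=0$. Whatever the choice of $B_k$, we shall have $F_k=E\sqcup B_k$. Property (i) is trivial for $k=0$. For $k\geq1$ it follows by applying \eqref{eq:chain} to (iii) at stage $k-1$.

Choose $B_k\subset S_k$ maximal such that the rows $D_uh_\beta$, $\beta\in B_{\le k}$, are independent. No element of $B_{\le k}$ descends from another, so each node of $F_k$ is uniquely of the form $w\beta$ with $\beta\in B_i$, $i\le k$. Apply lemma \ref{lem:leading} to (i) at stage $i$. It shows that the one-form $dy_{w\beta}$ at $z^*$ is the sum of a form
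\[\omega_{w\beta}=D_uh_\beta\,du_w+\big(\text{a combination of the }du_{w'}\text{ with }\|w'\|<\|w\|\big)\]
and of a combination of $dx$ and of forms $dy_\mu$, where $\mu\in F_k$ belongs to or descends from $B_{<i}$. By induction on $i$, the families $(dx,dy_{F_k})$ and $(dx,\omega_{F_k})$ have the same span.

The family $(dx,du'',\omega_{F_k})$ is independent. Indeed, suppose that a vanishing combination contains some $\omega_{w\beta}$, and take $w$ of largest weight among these. If $w\ne\emptyset$, the coefficient of $du_w$ contradicts the independence of the rows $D_uh_\beta$. If $w=\emptyset$, the coefficient of $du'$ contradicts the choice of $u'$. Hence $(dx,du'',dy_{F_k})$ is independent too, which proves (ii).

By (iv) at the earlier stages and \eqref{eq:chain},
\begin{equation}\label{eq:generate}
\text{every component of }G_k\text{ is a smooth function of }y_E,\ y_{C_{<k}}\text{ and }y_{S_k}.
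\end{equation}
The forms $dy_\nu$, $\nu\in C_{<k}$, lie in the span of $(dx,dy_{F_k})$ by (iii) at the earlier stages. For $\nu\in S_k$, (i) gives $dy_\nu=D_uh_\nu\,du$ modulo $(dx,dy_E)$. By maximality of $B_k$, the form $D_uh_\nu\,du$ is a combination of the forms $\omega_\beta=D_uh_\beta\,du$, $\beta\in B_{\le k}$. Thus $(dx,dy_{F_k})$ is a basis of the span of $(dx,dG_k)$ at $z^*$. The map $(x,G_k)$ has constant rank near $z^*$, so the rank theorem gives (iii).

Finally, choose $C_k\subset S_k\setminus B_k$ maximal such that the rows $D_x\psi_\nu$, $\nu\in C_{\le k}$, are independent. Let $R_k$ be the rest of $S_k$. We have $dy_\nu=D_x\psi_\nu\,dx$ modulo $dy_{F_k}$. Together with \eqref{eq:generate}, this shows that $(dy_{F_k},dy_{C_{\le k}})$ is a basis of the span of $dG_k$ at $z^*$. The rank theorem for $G_k$ gives (iv).
\end{proof}

Let $m_k,c_k,r_k$ be the cardinalities of $B_k,C_k,R_k$. The two bases found in the proof give
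\begin{equation}\label{eq:ranks}
\rank D_{\mathbf u}G_k=|F_k|=\sum_{i\le k}m_i(1+q+\dots+q^{k-i}),\qquad
\rank DG_k=|F_k|+c_0+\dots+c_k .
\end{equation}
Hence $m_k$ and $c_k$, and then also $r_k$, do not depend on the choices made. Let $S,B,C,R$ be the unions over $k$, and put
\[c=|C|,\qquad r=|R|,\qquad \ell=m-|B|.\]
By (ii) we have $\ell\geq0$, and by (iv) we have $c\le n$. In particular, $C_k$ is empty for some $k\le n$, and the construction stops there.

\begin{definition}
The \textbf{index} at a regular point is $J=1+\min\{k:c_k=0\}$. The point is \textbf{proper} if $r=0$.
\end{definition}

\begin{lemma}\label{lem:count}
At every regular point,
\begin{equation}\label{eq:euler}
m-p=dc+\ell-r\qquad\text{and}\qquad\sum_{k<J}\frac{m_k+r_k}{(1+d)^k}=p .
\end{equation}
The point is proper if and only if $G_N$ is a submersion there, and if and only if $\sum_k m_k(1+d)^{-k}=p$.
\end{lemma}
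\begin{proof}
We have $|S_0|=p$ and $|S_{k+1}|=qc_k$. Summing over $k$ gives $|B|+c+r=p+qc$, which is the first identity. The second follows by summing
\[(m_k+r_k)q^{-k}=|S_k|q^{-k}-|S_{k+1}|q^{-k-1}.\]
It shows that $r=0$ is equivalent to $\sum_km_kq^{-k}=p$. By \eqref{eq:ranks}, $G_N$ is a submersion exactly when $F_N\cup C=\T_N$. The complement of $F_N\cup C$ in $\T_N$ consists of $R$ and its descendants, so this again means $r=0$.
\end{proof}

\section{Existence and uniqueness of solutions}\label{sec:exist}
\subsection{Sufficient condition at a regular point}
We keep the notation of section \ref{sec:index} and write $F=F_{J-1}$. Split $u=(u',u'')$ as in (ii) at stage $J-1$, so that $u''\in\R^\ell$. By the implicit function theorem, near the base point the equations $a_\beta=h_\beta(x,u,a)$, $\beta\in B$, are equivalent to
\[u'=\phi(x,u'',a_F)\]
for a smooth function $\phi$. The next statement gives the numbers $c$, $\ell$ and $r$ their meaning.

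\begin{proposition}\label{prop:suff}
Let $z^*$ be a regular point of index $J$. There is a neighbourhood $\mathcal U$ of $(x^*,u^*,a^*_{\T_{J-1}})$ with the following property. Let $\eta$ be of class $J-1$, put $a=\eta_{\T_{J-1}}(0)$, and let $(x_0,u_0,a)\in\mathcal U$. Then \eqref{eq:SDAE} has a solution starting at $(x_0,u_0)$ if and only if
\begin{equation}\label{eq:consistent}
a_\nu=\psi_\nu(x_0,a)\quad(\nu\in C),\qquad a_\beta=h_\beta(x_0,u_0,a)\quad(\beta\in B),
\end{equation}
and, up to some positive stopping time,
\begin{equation}\label{eq:compatible}
\eta_\rho=\theta_\rho(\eta_F,\eta_C)\quad(\rho\in R).
\end{equation}
In that case $u''$ can be any continuous adapted process starting at $u_0''$. It determines the solution, until $(x,u,\eta_{\T_{J-1}})$ leaves $\mathcal U$, through
\begin{equation}\label{eq:reduced}
u'=\phi(x,u'',\eta_F),\qquad dx=\sum_{j=0}^df_j\big(x,\phi(x,u'',\eta_F),u''\big)\,dW^j_t .
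\end{equation}
\end{proposition}
\begin{proof}
We first establish two facts about the independent variables $(x,u,a)$ near the base point.
\begin{itemize}
\item[(I)] If $a_\beta=h_\beta(x,u,a)$ for all $\beta\in B_{\le k}$, then $h_\nu(x,u,a)=\psi_\nu(x,a)$ for all $\nu\in S_k$.
\item[(II)] For $\rho\in R$ we have $\psi_\rho(x,a)=\theta_\rho(a_F,\psi_C(x,a))$.
\end{itemize}
For (I), use the splitting of $u$ at stage $k$. By (ii) there is a jet near $z^*$ with the given $x$ and $u''$, and with $y_{F_k}=a_{F_k}$. By (i), its component $u'$ solves the same equations $a_\beta=h_\beta$ as the given $u'$. The two coincide by the implicit function theorem. Comparing (i) with (iii) at this jet gives (I). For (II), take a jet with the given $x$ and with $y_F=a_F$, and compare (iii) with (iv). We choose $\mathcal U$ so small that (I), (II) and the description by $\phi$ hold there, and that all the functions used are Lipschitz.

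Suppose that $(x,u)$ is a solution, and stop it at the exit from $\mathcal U$. We claim that $\eta_\nu=h_\nu=\psi_\nu$ along the solution for every $\nu\in S$. At the roots, $\eta_\nu=h_\nu$ is the constraint. If $\eta_\nu=h_\nu$ on $S_{\le k}$, then (I) gives $\eta_\nu=\psi_\nu$ on $S_k$. For $\nu\in C_k$ we have $k<J-1$, so It\^o's formula applies to this identity. It gives $\eta_{j\nu}=\mathcal L_j\psi_\nu=h_{j\nu}$. This proves the claim by induction. Equations \eqref{eq:consistent} and \eqref{eq:reduced} follow, and so does \eqref{eq:compatible}, by (II). For given $u''$, the SDE in \eqref{eq:reduced} has Lipschitz coefficients, so its solution is unique.

Conversely, assume \eqref{eq:consistent} and \eqref{eq:compatible}. Choose $u''$ and solve \eqref{eq:reduced} from $x_0$. Then $u(0)=u_0$. Stop at a bounded positive stopping time up to which the process stays in $\mathcal U$ and \eqref{eq:compatible} holds. Put $e=\eta_C-\psi_C(x,\eta_F)$. By (I), (II) and \eqref{eq:compatible},
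\[\eta_\nu-h_\nu=\begin{cases}0,&\nu\in B,\\ e_\nu,&\nu\in C,\\ \theta_\nu(\eta_F,\eta_C)-\theta_\nu(\eta_F,\eta_C-e),&\nu\in R.\end{cases}\]
Thus $|\eta_\nu-h_\nu|\le K|e|$ on $S$, for a constant $K$. It\^o's formula gives
\[de_\nu=\sum_{j=0}^d(\eta_{j\nu}-h_{j\nu})\,dW^j_t,\qquad e_\nu(0)=0 .\]
Gronwall's inequality for the second moment of the stopped process gives $e=0$. Hence $\eta_\nu=h_\nu$ on all of $S$. At the roots, this is the constraint \eqref{eq:AE}.
\end{proof}

The rows $D_x\psi_\nu$, $\nu\in C$, are independent, as are the rows $D_uh_\beta$, $\beta\in B$. Moreover, $\psi_\nu$ does not involve $u$. So \eqref{eq:consistent} consists of $c+|B|$ independent equations for $(x_0,u_0)$, and they hold at the base point. The implicit function theorem now gives the following.

\begin{corollary}\label{cor:proper}
Let $z^*$ be proper. For every $a$ near $a^*$, the initial values near $(x^*,u^*)$ from which \eqref{eq:SDAE} with $\eta=\eta^a$ has a solution form a nonempty manifold of dimension $n-c+\ell$. If $\ell=0$, two solutions from the same such initial value agree up to a positive stopping time. If $\ell>0$, the choices $u''=u_0''$ and $u''=u_0''+(t,\dots,t)$ give two solutions that differ at all small positive times.
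\end{corollary}

\subsection{Necessary condition without rank assumptions}
Regular points are dense, but a solution may avoid them at all times and for every residual (see example 2 below). One could therefore imagine an SDAE that has no proper point and is well-posed because of its singular set. We cannot rule this out by differentiating the constraint, since $u$ is only continuous. We show instead that, on suitable time intervals, $u$ can be assigned formal It\^o derivatives that satisfy the derivative array equations.

Let $Z$ be a continuous adapted process on $[0,\tau]$. A \textbf{\textit{window}} is a stochastic interval $[t_0,T)$, where $t_0\geq0$ is rational and $T\ge t_0$ is a bounded stopping time, such that $\mathbb P(T>t_0)>0$ and $T\le\tau$ on $\{T>t_0\}$. A property holds \emph{on} a window if, almost surely, it holds at all times of the window. We use the following localization.
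\begin{itemize}
\item[(L)] Suppose that $Z$ lies in an embedded submanifold $M$ on a window, and visits an open set $M'\subset M$ during the window with positive probability. Then $Z$ stays in a compact subset of $M'$ on some subwindow.
\end{itemize}
To see this, cover $M'$ by countably many open balls $Q$ of the ambient space for which $M\cap\overline Q$ is a compact subset of $M'$. By continuity, for one such $Q$ and one rational $t_1\ge t_0$, the event $\{t_1<T,\ Z(t_1)\in Q\}$ has positive probability. Start the subwindow at $t_1$. On this event, end it at $T$ or at the exit from $Q$, whichever comes first. Off this event, end it at $t_1$.

We also need an It\^o formula in which one argument is merely continuous.

\begin{lemma}\label{lem:itosard}
On a window, let $\xi$ be an It\^o process with bounded continuous coefficients, and let $v$ be a continuous adapted process in $\R^k$. Suppose that $(\xi,v)$ stays in a compact subset of the domain of a smooth real function $H$. Suppose also that $D_vH$ and all its partial derivatives vanish at $(\xi_t,v_t)$ on the window. Then, on the window,
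\[dH(\xi,v)=D_\xi H\,d\xi+\frac12\sum_{i,j}\partial^2_{\xi^i\xi^j}H\,d\langle\xi^i,\xi^j\rangle .\]
\end{lemma}
\begin{proof}
After multiplication by a cut-off function, $H$ is defined everywhere and has compact support. Work on $\{T>t_0\}$ and stop the processes at $T$. Almost surely, $\xi$ is H\"older continuous with exponent $1/3$. Fix such a path. The implied constants below may depend on it.

Let $t_0\le s<t\le s+1$ and $\delta=(t-s)^{1/3}$. The set $v([s,t])$ is covered by $O(\delta^{-k})$ balls of radius $\delta$ whose centres are points $v_{s_i}$ with $s_i\in[s,t]$. If $v'$ lies in the $i$-th ball, then $(\xi_t,v')$ is within $O(\delta)$ of $(\xi_{s_i},v_{s_i})$. Taylor's formula at the latter point gives $D_vH(\xi_t,v')=O(\delta^{k+5})$. So $H(\xi_t,\cdot)$ maps each ball into an interval of length $O(\delta^{k+6})$, and it maps $v([s,t])$ onto a set of measure $O(\delta^6)$. This set is an interval, because $v$ is continuous. Therefore
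\begin{equation}\label{eq:frozen}
|H(\xi_t,v_t)-H(\xi_t,v_s)|=O\big((t-s)^2\big).
\end{equation}

Now take deterministic partitions $(t_i)$ of $[t_0,t]$ whose mesh tends to zero. By \eqref{eq:frozen},
\[H(\xi_t,v_t)-H(\xi_{t_0},v_{t_0})=\lim\sum_i\big[H(\xi_{t_{i+1}},v_{t_i})-H(\xi_{t_i},v_{t_i})\big]\]
almost surely. It\^o's formula applies to each summand, since $v_{t_i}$ is known at time $t_i$. The resulting integrands are bounded, and they converge by continuity of $v$. Dominated convergence for stochastic integrals completes the proof.
\end{proof}

\begin{proposition}\label{prop:nec}
Let $\eta$ be of class $N$ and let $(x,u)$ be a solution of \eqref{eq:SDAE}. Every window contains a subwindow on which
\[\eta_{\T_N}(t)=G_N(z_t)\]
for some jet $z_t\in\Jet$ lying over $(x(t),u(t))$.
\end{proposition}
\begin{proof}
Put $Z=(x,u,\eta_{\T_N})$. This process takes values in $U\times V\times\R^{\T_N}$, whose coordinate functions we denote by $x,u,a_\nu$. Let $X=(x,a_{\T_{N-1}})$. Then
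\[dX(Z)=\sum_{j=0}^d\Phi_j(Z)\,dW^j_t,\qquad \Phi_j=\big(f_j(x,u),\ (a_{j\nu})_{\nu\in\T_{N-1}}\big).\]

\emph{Step 1: a smallest manifold.} Consider all pairs consisting of a subwindow and an embedded submanifold $M$ that contains $Z$ on that subwindow. The whole space is one such manifold. Choose a pair with $\dim M$ minimal. It has the following property.
\begin{itemize}
\item[(M)] Suppose that $Z$ stays in a chart of $M$ on a further subwindow, and that a smooth function $H$ on the chart vanishes along $Z$ there. Then all partial derivatives of $H$ vanish along $Z$ there.
\end{itemize}
Indeed, suppose that $Z$ visits $\{dH\ne0\}$ with positive probability. By (L), on some subwindow $Z$ lies in $\{H=0,\ dH\neq0\}$, which is a submanifold of smaller dimension. So the first derivatives vanish along $Z$. Repeating the argument gives (M).

\emph{Step 2: a chart.} Let $\varrho$ be the largest rank of $X|_M$ that $Z$ encounters during the chosen window with positive probability. The points of $M$ where the rank is at least $\varrho$ are covered by countably many charts $(\xi,v)$ in which $\xi$ consists of $\varrho$ components of $X$. By (L), we may pass to a subwindow on which $Z$ stays in a compact subset of one of these charts. For functions on the chart, write $H\simeq H'$ if $H(Z)=H'(Z)$ on this subwindow.

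The Jacobian of $X$ in the chart contains the rows $(I\ \ 0)$ and has rank at most $\varrho$ along $Z$. Hence $D_vX\simeq0$. By (M), all partial derivatives of $D_vX$ vanish along $Z$.

\emph{Step 3: formal derivatives.} Let $\Lambda_j$ be the It\^o operators on the chart for the differentials
\[d\xi=\sum_j\Phi_j^\xi\,dW^j,\qquad dv=0,\]
where $\Phi_j^\xi$ denotes the components of $\Phi_j$ that correspond to $\xi$. By step 2, lemma \ref{lem:itosard} applies to every component of $X$. It gives $dX(Z)=\sum_j(\Lambda_jX)(Z)\,dW^j_t$. Comparing coefficients, we obtain
\begin{equation}\label{eq:formal}
\Lambda_jx\simeq f_j(x,u),\qquad \Lambda_ja_\nu\simeq a_{j\nu}\quad(|\nu|<N).
\end{equation}
Define a smooth map from the chart into $\Jet$ by $\Theta=\big(x,(\Lambda_wu)_{|w|\le N}\big)$. We claim that $y_\nu\circ\Theta\simeq a_\nu$ for all $\nu\in\T_N$. At the roots this is the constraint. Suppose that it holds for a node $\nu$ with $|\nu|<N$. Then
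\[y_{j\nu}\circ\Theta\ \simeq\ \Lambda_j(y_\nu\circ\Theta)\ \simeq\ \Lambda_ja_\nu\ \simeq\ a_{j\nu}.\]
The first relation follows from \eqref{eq:chain} and \eqref{eq:formal}, the second from (M), and the third from \eqref{eq:formal}. This proves the claim, and we take $z_t=\Theta(Z(t))$.
\end{proof}

\begin{corollary}\label{cor:sard}
There is a null set $\mathcal N\subset\R^{\T_N}$ with the following property. Let $a\notin\mathcal N$, let $(x,u)$ be a solution with $\eta=\eta^a$, and take any window. With positive probability, the window contains a time $t$ at which $\eta_{\T_N}(t)=G_N(z)$ for a jet $z$ over $(x(t),u(t))$ where $G_N$ is a submersion.
\end{corollary}
\begin{proof}
The set $\Sigma$ of critical values of the smooth map $G_N$ is $\sigma$-compact, and it is null by Sard's theorem. The matrix $A_t$ in \eqref{eq:unipotent} is invertible, so Fubini's theorem gives
\[\int\mathbb P(A_ta\in\Sigma)\,da=\mathbb E\big[\mathrm{Leb}(A_t^{-1}\Sigma)\big]=0 .\]
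Hence the set $\mathcal N$ of those $a$ with $\mathbb P(A_ta\in\Sigma)>0$ for some rational $t$ is null. For $a\notin\mathcal N$, take $t$ to be the left end of the subwindow in proposition \ref{prop:nec}.
\end{proof}

\section{Counting law for well-posed SDAEs}\label{sec:law}
\subsection{The law and its sharpness}
The necessary condition produces a proper point, and the sufficient condition describes the solutions near it. Together they answer our question.

\begin{proposition}[Counting law]\label{prop:law}
Suppose that the SDAE \eqref{eq:SDAE}, with smooth coefficients, is well-posed on $O$. Then
\[m=p+dc\qquad\text{for an integer }0\le c\le n .\]
More precisely, there are proper points $z$ with $G_N(z)\in O$. At each of them,
\begin{equation}\label{eq:kraft}
\sum_km_k=m,\qquad\sum_k\frac{m_k}{(1+d)^k}=p,
\end{equation}
the nearby consistent initial values form a manifold of dimension $n-(m-p)/d$, and the index satisfies \eqref{eq:bounds}.

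Conversely, suppose that \eqref{eq:kraft} holds at a regular point $z$. Then, after shrinking $U\times V$, the SDAE is well-posed on a neighbourhood of $G_N(z)$.
\end{proposition}
\begin{proof}
By (E), there is a solution for some $a\in O\setminus\mathcal N$. Apply corollary \ref{cor:sard} to a window $[0,T)$ on which $\eta^a_{\T_N}$ stays in $O$. We obtain a jet $z$ such that $G_N(z)\in O$ and $G_N$ is a submersion at $z$. Both conditions are open and regular points are dense, so we may take $z$ regular. It is proper by lemma \ref{lem:count}.

Now let $z$ be any proper point with $G_N(z)\in O$. If $\ell>0$, corollary \ref{cor:proper} shows that uniqueness fails for all $a$ near $G_N(z)$. This contradicts (U). So $\ell=r=0$, and \eqref{eq:euler} gives $m=p+dc$ and \eqref{eq:kraft}. The dimension of the manifold of initial values is given by corollary \ref{cor:proper}.

Each of the sets $C_0,\dots,C_{J-2}$ is nonempty, so $J-1\le c$. Moreover,
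\[m=\sum_{k<J}m_k\le q^{J-1}\sum_{k<J}m_kq^{-k}=p\,q^{J-1}.\]
These two inequalities are \eqref{eq:bounds}.

For the converse, \eqref{eq:kraft} means that $\ell=r=0$, and corollary \ref{cor:proper} applies.
\end{proof}

Thus each condition that the constraint imposes on the state, whether visible or hidden, costs exactly $d$ additional algebraic variables. There is no further restriction on $m$ or $J$.

\begin{proposition}\label{prop:sharp}
Let $m=p+dc$ with $0\le c\le n$, and let $J$ be any integer satisfying \eqref{eq:bounds}, for example $J=c+1$. There is a linear SDAE with these dimensions that is well-posed on $\R^{\T_N}$ and for which every jet is a proper point of index $J$.
\end{proposition}
\begin{proof}
If $c=0$, take $dx=0$ and $g=u$. Otherwise $J\ge2$, and \eqref{eq:bounds} says that
\[J-1\le c\le p(q^{J-1}-1)/d=|\T_{J-2}| .\]
Start with the path from a root to a node of depth $J-2$. Add nodes of $\T_{J-2}$ one at a time, each being a root or a child of a node already chosen, until the resulting set $C$ has $c$ elements. Let $B=(\T_0\cup C^+)\setminus C$. Then $|B|=p+qc-c=m$.

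Take states $\zeta_\nu$, $\nu\in C$, and algebraic variables $\zeta_\beta$, $\beta\in B$, and add $n-c$ constant states. Consider
\[d\zeta_\nu=\sum_{j=0}^d\zeta_{j\nu}\,dW^j_t\quad(\nu\in C),\qquad \zeta_i=\eta_i\quad(1\le i\le p).\]
The only solution is $\zeta_\nu=\eta_\nu$ for $\nu\in B\cup C$. The functions $y_\nu$ are distinct coordinates of $\Jet$, and they are states exactly for $\nu\in C$. So every jet is proper, and \eqref{eq:ranks} shows that its index is $J$.
\end{proof}

The statement about initial values in proposition \ref{prop:law} is local. For polynomial coefficients it extends to all initial values, including the singular ones.

\begin{corollary}
Suppose that $U\times V=\R^{n+m}$, that the coefficients are polynomials, and that the SDAE is well-posed on $O$. For almost every $a\in O$, the set of initial values of solutions with $\eta=\eta^a$ is either empty or of Hausdorff dimension $n-(m-p)/d$.
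\end{corollary}
\begin{proof}
We use two standard facts about a nonempty semialgebraic set $Y$ \cite{BCR}. First, $\dim(\overline Y\setminus Y)<\dim Y$. Second, almost every fibre of a projection $Y\to\R^k$ is empty or has dimension at most $\dim Y-k$.

The set $P$ of proper points is semialgebraic. For an open ball $Q\subset O$, put
\[Y=\{(x,u,G_N(z)):z\in P,\ G_N(z)\in Q\},\]
where $z$ lies over $(x,u)$. By proposition \ref{prop:law}, $Y$ is covered by countably many manifolds \eqref{eq:consistent} of dimension $n-c+|\T_N|$, with $c=(m-p)/d$. So the fibre of $\overline Y$ over almost every $a$ has dimension at most $n-c$.

Let a solution with $a\in Q\setminus\mathcal N$ start at $(x_0,u_0)$. Apply corollary \ref{cor:sard} to windows on which $(x,u,\eta_{\T_N})$ stays arbitrarily close to $(x_0,u_0,a)$. Since regular points are dense, $(x_0,u_0,a)\in\overline Y$. This gives the upper bound. It also shows that $a$ lies in the closure of $G_N(P)$. Outside a null set we therefore have $a\in G_N(P)$, and corollary \ref{cor:proper} gives the lower bound.
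\end{proof}

\begin{remark}
Suppose that the constraint contains a term $\int_0^t\Gamma(x,u)dW$ with $\Gamma$ smooth. Take $N>n+p$, and assume (E) together with uniqueness for every $a\in O$. When the integral is treated as a state, a nonzero initial value of this state only shifts the residual by a constant. If the new state is confined to a small ball, the enlarged SDAE is therefore well-posed on a smaller open set. Hence $m=p+dc$ still holds, with $0\le c\le n+p$.
\end{remark}

\subsection{Equations with few algebraic variables}
The nonexistence result of \cite{SR} concerns equations in which $u$ enters neither the constraint nor the noise. For almost every residual we can drop both restrictions. No uniqueness assumption is needed.

\begin{corollary}\label{cor:square}
Let $a\notin\mathcal N$ and $\eta=\eta^a$.
\begin{itemize}
\item[(a)] If $\rank D_ug\le k$ everywhere and $m<p+d(p-k)$, then \eqref{eq:SDAE} has no solution.
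\item[(b)] If $m=p$, then for every solution, almost surely, $D_ug(x(t),u(t))$ is invertible for all $t$ in an open dense subset of $[0,\tau]$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) If there is a solution, corollary \ref{cor:sard} yields a proper point, as before. At that point $c\ge c_0=p-m_0\ge p-k$. So \eqref{eq:euler} gives $m\ge p+d(p-k)$.

(b) We first show that $D_ug$ is invertible at any jet where $G_N$ is a submersion, whether or not it is regular. By lemma \ref{lem:leading}, the functions $L_wg$ with $\|w\|\le N$ depend only on $x$ and the $u_w$ with $\|w\|\le N$. They form a submersion in these variables. Since $m=p$, the kernel of its differential has dimension $n$. By the same lemma, this kernel contains a copy of $\ker D_ug$ in the variable $u_w$ for every word of weight $N$. There are at least $N>n$ such words, namely those made of ones and at most one zero. Hence $\ker D_ug=0$.

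Fix a rational $t_0\geq0$. On $\{t_0<\tau\}$ let $T=\tau\wedge\inf\{t\ge t_0:\det D_ug\neq0\}$, and elsewhere let $T=t_0$. By corollary \ref{cor:sard} and the previous paragraph, $[t_0,T)$ cannot be a window. So $T=t_0$ almost surely, for every rational $t_0$. This gives density, and openness follows from continuity.
\end{proof}

\subsection{Examples}
\textbf{\textit{Example 1}} (tracking). A particle in the plane, subject to a smooth force $\mathcal G$ and additive noise, is required in \cite{SR} to follow a smooth path $\gamma$:
\[d\xi=v\,dt,\qquad dv=(\mathcal G(\xi)+u)\,dt+\sigma_1dW^1_t+\sigma_2dW^2_t,\qquad \xi-\gamma(t)=\eta .\]
Here $\sigma_1,\sigma_2$ are constant vectors and time is counted as a state. So $n=5$ and $m=p=d=2$. For $j=1,2$ we find
\[L_jg=0,\qquad L_0g=v-\gamma',\qquad L_{j0}g=\sigma_j,\qquad L_{00}g=\mathcal G(\xi)+u-\gamma''.\]
Every jet is regular, with $J=3$, $c=4$, $\ell=0$ and $r=8$, in agreement with \eqref{eq:euler}. The eight conditions \eqref{eq:compatible} say that $\eta$ has no martingale part and that its drift has the noise coefficients $\sigma_1,\sigma_2$. For $\eta=0$ they hold only if the noise vanishes.

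Now add eight algebraic variables $\alpha_j,\alpha'_j\in\R^2$, $j=1,2$:
\[d\xi=v\,dt+\sum_{j=1}^2\alpha_j\,dW^j_t,\qquad dv=(\mathcal G(\xi)+u)\,dt+\sum_{j=1}^2(\sigma_j+\alpha'_j)\,dW^j_t .\]
Then $(m_0,m_1,m_2)=(0,4,6)$, and \eqref{eq:kraft} holds because $4/3+6/9=2$. The new SDAE is well-posed, with index 3 and $m=10=2+2\cdot4$. Its dimensions do not satisfy \eqref{eq:SR} for any integer $J$.

\medskip\noindent
\textbf{\textit{Example 2}} (solutions in the singular set). Let $d=1$ and
\[dx=u_1\,dt+u_2\,dW_t,\qquad x+u_3^2=\eta .\]
For every residual of class 1 there is a solution with $u_3=0$ and $x=\eta$. The rank of $D_ug$ is not locally constant at any of its points. So perturbing the constraint does not push all solutions to regular points, and proposition \ref{prop:suff} alone would not prove the counting law.

\medskip\noindent
\textbf{\textit{Example 3}} (the residuals must depend on the path). Let $d=2$ and $p=1$. Take states $\zeta,\zeta_0,\zeta_1,\zeta_2$, and let the algebraic variable be a symmetric matrix $(u_{ij})_{0\le i,j\le2}$. Consider
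\[d\zeta=\sum_{j=0}^2\zeta_j\,dW^j_t,\qquad d\zeta_j=\sum_{i=0}^2u_{ij}\,dW^i_t,\qquad \zeta=\eta .\]
This SDAE has exactly one solution for every residual $\eta=H(t,W_t)$ with $H$ smooth, because the operators $\partial_t+\frac12\Delta$, $\partial_1$ and $\partial_2$ commute. Yet $m-p=5$ is odd. Here $c=4$ and $r=3$. The three compatibility conditions are exactly the three commutation relations, and they fail for almost every $\eta^a$.

\subsection{Comparison of the two notions of index}
Suppose that an SDAE with a noiseless constraint has index $J$ in the sense of \cite{SR}, and take $N\geq J$. In our notation, the $y_\nu$ of depth less than $J-1$ depend only on $x$, and those of depth $J-1$ have an invertible Jacobian with respect to $u$. By \eqref{eq:ranks}, at every regular point $m_k=0$ for $k<J-1$, and $m_{J-1}=m=pq^{J-1}$. By \eqref{eq:euler}, the point is proper and has index $J$ in our sense as well.

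The equations indexed in \cite{SR} thus correspond to forests whose leaves all have the same depth. These use the largest possible number of algebraic variables for their index. The smallest possible number is $p+d(J-1)$, which grows only linearly with $J$.

\section{Concluding remarks}\label{sec:concl}
For a deterministic DAE, the relation $m=p$ says nothing about the index or the number of hidden constraints. For a smooth SDAE that is well-posed in the sense of definition \ref{def:wp}, the difference $m-p$ must be a nonnegative multiple of $d$. At proper points it determines the number of conditions on the state and bounds the index from both sides. In particular, a square well-posed SDAE has index 1 at those points, which is the case treated in most of the literature.

The law concerns robustness under noisy residuals. An equation that violates it may still have a unique solution for $\eta=0$, for instance when the noise has been designed to be tangent to the constraints. Near regular points such equations are covered by proposition \ref{prop:suff}. If $\ell=0$, they depend on exactly $r=p+dc-m$ compatibility conditions.

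Lemma \ref{lem:itosard} uses both the infinite differentiability of the coefficients and the continuity of the algebraic variable. We do not know whether the counting law holds for coefficients of finite smoothness, or for algebraic variables that are only progressively measurable.

\end{document}
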